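# Local Asymptotic Normality for Non-Gaussian Mixed Fractional Models with $1/2<H<3/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-frequency observations of a Brownian motion plus an independent long-memory process with unknown scale and unknown Hurst index $H\in(1/2,3/4)$. The long-memory part need not be Gaussian. Its increments may be any causal function of i.i.d. variables that is differentiable in $H$ and satisfies a fourth-moment forecast bound. We prove that the local likelihood ratio is asymptotically the conditional expectation of a Gaussian likelihood ratio. Hence the Fisher information is asymptotically at most that of the Gaussian model with the same covariance, and we obtain a necessary and sufficient condition for local asymptotic normality (LAN) with the Gaussian information. For the Hermite process of order $q$, this condition holds if and only if $q\le3$ or $H\ge(3q-4)/(4q-4)$. In particular, for $1/2<H<3/4$, the mixed Rosenblatt process has the same limit experiment as mixed fractional Brownian motion.

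## 1. Introduction

Let
$$Y_t=\sigma Z^H_t+B_t,\qquad t\ge0,$$
where $B$ is a standard Brownian motion and $Z^H$ is an independent $H$-self-similar process with stationary increments. We want to infer $\theta=(\sigma,H)$ from a sample with step $\Delta_n=n^{-\alpha}$, $0<\alpha\le1$. The horizon is fixed if $\alpha=1$ and grows otherwise. After division by $\sqrt{\Delta_n}$, the first $n$ increments have the law of
$$X_k=\sqrt{\gamma_n}\,G^H_k+W_k,\qquad \gamma_n=\sigma^2\Delta_n^{2H-1},\qquad k=1,\dots,n.\tag{1}$$
Here $G_k^H=Z^H_k-Z^H_{k-1}$, and $W$ is an independent standard Gaussian vector. We take (1) as the model, so that $G^H$ may also be another stationary sequence. The law of $X$ is denoted by $\mathbb P^n_\theta$.

**Definition 1.** The model is *LAN at $\theta$ with rate $\phi_n$ and information $I$* if $I$ is nonsingular and, under $\mathbb P_\theta^n$, there are statistics $\Xi_n\Rightarrow\mathcal N(0,I)$ such that
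$$\log\frac{d\mathbb P^n_{\theta+\phi_nh}}{d\mathbb P^n_\theta}=h^\top\Xi_n-\tfrac12h^\top Ih+o_{\mathbb P}(1)\qquad\text{for every }h\in\mathbb R^2.$$

When $Z^H$ is fractional Brownian motion, $Y$ is the mixed fractional Brownian motion (mfBm) of Cheridito [7], and much is known. Chigansky and Kleptsyna [8] proved LAN under continuous observation for $H>3/4$. For sampled data, Cai [4] treated $H<3/4$, Cai and Shang [5] treated $H>3/4$, and the critical value is studied in [6]. These papers use non-diagonal rates, an idea of Brouste and Fukasawa [3]. Chong and Mies [10] give a theory for stationary Gaussian arrays, and optimal rates for mixed semimartingales appear in [9]. LAN for a Gaussian fractional signal in non-Gaussian noise is studied in [21].

Cai and Shang reduce LAN to a comparison of the operator and Frobenius norms of covariance matrices. They also apply this comparison for $1/2<H<3/4$ [5, Appendix C], and propose it for other mixed models. We ask whether the resulting information depends on Gaussianity or only on the covariance. We know of no published LAN theorem for (1) with a non-Gaussian long-memory signal. The likelihood then has no closed form, and quadratic variations of the signal can converge slowly to non-Gaussian limits [19].

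We answer this question for $1/2<H<3/4$. Under a forecast bound on $G^H$, a local change of $\theta$ can be imitated in total variation by changing the covariance of the *noise* (Theorem 1). The Gaussian information is therefore an upper bound. It is reached exactly when two quadratic forms in the noise can be recovered from the data.

For Hermite processes we decide when this recovery is possible (Theorem 2). The obstacle is a slow random modulation of the covariance of the signal. For $q\le2$, or for $H\ge(3q-4)/(4q-4)$, suitable quadratic statistics cancel it at no cost. For $q=3$ it can also be measured through the local skewness of the data. In all remaining cases a positive fraction of the information is lost.

Section 2 states the results. Sections 3 and 4 establish an entropy inequality and use it to linearize the conditional mean of the signal. Section 5 proves Theorem 1, and Sections 6 and 7 prove Theorem 2. The Appendix checks our assumption in the examples.

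## 2. Main Results

Fix $\sigma>0$, $H\in(1/2,3/4)$ and $\alpha\in(0,1]$. A dot denotes $\partial_H$. We write $|\cdot|$ for the Euclidean norm, $\|U\|_p=(\mathbb E|U|^p)^{1/p}$, and $T_n(w)=(w(k-l))_{k,l\le n}$. Constants $C$ do not depend on $n$.

Let $(\xi_k)_{k\in\mathbb Z}$ be i.i.d. with values in a standard Borel space and independent of $W$, and let $\mathcal F_k=\sigma(\xi_i:i\le k)$. A sequence is *causal* if its $k$th term is a fixed measurable function of $(\xi_k,\xi_{k-1},\dots)$.

**Assumption A.** For $H'$ in a neighbourhood of $H$, the sequence $G^{H'}$ is causal and $H'\mapsto G_0^{H'}$ is continuously differentiable in $L^4$. There are $K<\infty$ and $\beta\in(1/4,1/2)$ such that, on this neighbourhood,
$$\|\mathbb E[G^{H'}_r\mid\mathcal F_0]\|_4+\|\mathbb E[\dot G^{H'}_r\mid\mathcal F_0]\|_4\le K(1+r)^{-\beta},\qquad r\ge0.$$

Forecasts of fractional Gaussian noise decay like $r^{H-1}$, so $\beta>1/4$ corresponds to $H<3/4$. Put $\rho_H(k)=\mathbb EG^H_0G^H_k$ and
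$$\varepsilon_n=\Delta_n^{2H-1},\qquad v_n=\sqrt n\,\varepsilon_n\ge n^{3/2-2H},\qquad \phi_n=\frac1{v_n}\begin{pmatrix}1&-\sigma\ln\Delta_n\\0&1\end{pmatrix},$$
$$e_1=2\sigma\rho_H,\qquad e_2=\sigma^2\dot\rho_H,\qquad I(\theta)_{ij}=\frac12\sum_{k\in\mathbb Z}e_i(k)e_j(k).$$
For the covariance of fractional Gaussian noise, these are the rate and the information of mfBm in [5, Appendix C]. We write $e_h=h_1e_1+h_2e_2$.

### 2.1. Exact score functions

Let $S=\sqrt{\gamma_n}(G^H_k)_{k\le n}$. The density of $X$ is $\mathbb E\varphi(x-S)$, where $\varphi$ is the standard Gaussian density. Differentiating it gives the score
$$\partial_{\theta_i}\ell_n=\mathbb E[\langle\partial_{\theta_i}S,W\rangle\mid X].\tag{2}$$
Its covariance matrix is the Fisher information $\mathcal I_n(\theta)$. We compare the score with quadratic forms in the unobserved noise. For even $w\in\ell^2(\mathbb Z)$, let
$$N_n(w)=\frac{W^\top T_n(w)W-nw(0)}{2\sqrt n},\qquad N_n=(N_n(e_1),N_n(e_2))^\top.$$
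Then $\mathbb EN_n(w)^2\uparrow\frac12\|w\|_{\ell^2}^2$, and $N_n(w)$ is bounded in $L^4$. Moreover $\|T_n(w)\|_{\rm op}\le\sum_{|k|<n}|w(k)|=o(\sqrt n)$.

### 2.2. The LAN criterion

For large $n$, let $R_n(h)$ be the density of $\mathcal N(0,I_n+n^{-1/2}T_n(e_h))$ with respect to $\mathcal N(0,I_n)$, evaluated at $W$.

**Theorem 1.** *Let $1/2<H<3/4$ and suppose that Assumption A holds. Then $e_1,e_2\in\ell^2$, and the following statements hold at $\theta$. In (iii) and (iv), assume that $I(\theta)$ is nonsingular.*

*(i) For every $h\in\mathbb R^2$,*
$$\frac{d\mathbb P^n_{\theta+\phi_nh}}{d\mathbb P^n_\theta}(X)-\mathbb E[R_n(h)\mid X]\longrightarrow0\quad\text{in }L^1.$$

*(ii) We have $\phi_n^\top\nabla\ell_n-\mathbb E[N_n\mid X]\to0$ in $L^2$. Consequently,*
$$\phi_n^\top\mathcal I_n(\theta)\phi_n=I(\theta)-\mathbb E\operatorname{Cov}(N_n\mid X)+o(1).$$

*(iii) The model is LAN with rate $\phi_n$ and information $I(\theta)$ if and only if $\mathbb E\operatorname{Cov}(N_n\mid X)\to0$. A sufficient condition is that, for every fixed $k$,*
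$$\frac1n\sum_{i=1}^nG^H_iG^H_{i+k}-\rho_H(k)=o_{\mathbb P}(1/v_n).\tag{3}$$

*(iv) Whether or not LAN holds, all estimators $\hat\theta_n$ satisfy*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|h|\le c}\mathbb E_{\theta+\phi_nh}\,\mathcal L\big(\phi_n^{-1}(\hat\theta_n-\theta)-h\big)\ge\int\mathcal L\,d\mathcal N(0,I(\theta)^{-1})$$
*for every loss $\mathcal L\ge0$ whose sublevel sets are closed, convex and symmetric.*

For example, let $G^H$ be an ARFIMA$(0,H-\frac12,0)$ sequence whose i.i.d. innovations are centered, with unit variance and a finite fourth moment. Then Assumption A and (3) hold (see the Appendix), so the model is LAN with the Gaussian information. The innovations may be discrete.

### 2.3. Hermite processes

The Hermite process of order $q\ge1$ [18] is the multiple Wiener–Itô integral
$$Z^H_t=c(H,q)\int_{\mathbb R^q}\int_0^t\prod_{i=1}^q(s-y_i)_+^{-(1+a)/2}ds\;d\widetilde B_{y_1}\cdots d\widetilde B_{y_q},\qquad a=\frac{2-2H}q,\tag{4}$$
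normalized by $\mathbb E(Z_1^H)^2=1$. Order $1$ gives fractional Brownian motion and order $2$ gives the Rosenblatt process. All orders have the same covariance, and therefore the same matrix $I(\theta)$.

**Theorem 2.** *Let $Z^H$ be the Hermite process of order $q$, with $\sigma>0$, $1/2<H<3/4$ and $0<\alpha\le1$.*

*(i) If $q\le3$, or if $q\ge4$ and $H\ge\frac{3q-4}{4q-4}$, the model is LAN with the rate $\phi_n$ and the information $I(\theta)$ of mfBm.*

*(ii) If $q\ge4$ and $H<\frac{3q-4}{4q-4}$, it is not LAN with this rate and information, and*
$$\limsup_n\,(\phi_n^\top\mathcal I_n(\theta)\phi_n)_{11}<I(\theta)_{11}.$$
*The smallest eigenvalue of $\phi_n^\top\mathcal I_n(\theta)\phi_n$ still has a positive lower limit.*

**Remark 1.** We do not decide whether LAN holds with a smaller information matrix in case (ii). We also make no claim for $H\ge3/4$.

## 3. Preliminaries: Relative Entropy of a Weak Signal

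In this section $S$ is any square-integrable random vector, $W$ is an independent standard Gaussian vector, and $X=S+W$. The density of $X$ with respect to the law of $W$ is $\Lambda(x)=\mathbb E\exp(\langle S,x\rangle-|S|^2/2)$. The relative entropy is
$$\mathcal D(S)=\mathbb E\log\Lambda(X)\le\tfrac12\mathbb E|S|^2.$$
We write $\mathcal D(S,U)$ when the signal is the concatenation of $S$ and $U$.

### 3.1. Three general inequalities

Part (a) below is a weighted form of the conditional second moment method; see, for example, [1].

**Lemma 1.** *Let $(S,U,V)$ be independent of $W$, with $U$ square integrable and $V\ge0$ integrable.*

*(a) If $\mathbb E\exp(\langle S,S'\rangle-V-V')\le1$ for an independent copy $(S',V')$ of $(S,V)$, then $\mathcal D(S)\le2\mathbb EV$.*

*(b) $\mathcal D(S,U)\ge\mathcal D(S)+\frac12\|\mathbb E[U\mid X]\|_2^2$.*

*(c) If $U$ and $S$ have the same dimension, then $\mathcal D(S)\le\mathcal D(S-U)+\|\mathbb E[S\mid X]\|_2\|\mathbb E[U\mid X]\|_2$.*

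*Proof.* (a) Let $\widetilde\Lambda(x)=\mathbb E\exp(\langle S,x\rangle-|S|^2/2-V)$. The hypothesis says that $\mathbb E\widetilde\Lambda(W)^2\le1$. Also $(\widetilde\Lambda/\Lambda)(X)=\mathbb E[e^{-V}\mid X]$. Jensen's inequality, applied to each term, gives
$$\mathcal D(S)=\mathbb E\log\frac{\widetilde\Lambda^2}{\Lambda}(X)+2\mathbb E\log\frac{\Lambda}{\widetilde\Lambda}(X)\le\log\mathbb E\widetilde\Lambda(W)^2+2\mathbb EV.$$

(b) Use the chain rule for relative entropy. A law with mean $m$ has entropy at least $|m|^2/2$ relative to the standard Gaussian law.

(c) The function $\log\Lambda$ is convex, with gradient $\mathbb E[S\mid X=x]$. Hence
$$\log\Lambda(X)\le\log\Lambda(X-U)+\langle\mathbb E[S\mid X],U\rangle.$$
Take expectations and use Gibbs' inequality $\mathbb E\log\Lambda(X-U)\le\mathcal D(S-U)$. ∎

### 3.2. A fourth-moment entropy inequality

Let $S=(S_1,\dots,S_n)$, where $S_k\in L^4$ is $\mathcal F_k$-measurable with values in $\mathbb R^d$. For $j\ge0$, the *blocks of level $j$* are the sets $\mathcal B=(u,u+2^j]\cap\{1,\dots,n\}$ with $u$ a multiple of $2^j$. For $k$ in such a block put $m^j_k=\mathbb E[S_k\mid\mathcal F_u]$, and let $m^{-1}=S$. Define
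$$A_{\mathcal B}^2=\sum_{k\in\mathcal B}|m_k^{j-1}|^2,\qquad s_j(S)=\Big(\sum_{\mathcal B\text{ of level }j}\mathbb EA_{\mathcal B}^4\Big)^{1/2}.$$

The next proof uses a dyadic martingale decomposition, as in stochastic sewing [15], and a self-normalized exponential bound of the kind found in [2].

**Proposition 1.** *For every $J\ge0$,*
$$\mathcal D(S)\le\mathbb E|m^J|^2+\Big(\sum_{j=0}^Js_j(S)\Big)^2.$$

*Proof.* Primes denote an independent copy, and $\mathbb E_u$ denotes conditioning on $\mathcal F_u\otimes\mathcal F_u'$. For a block of level $j$ starting at $u$, let $x_{\mathcal B}=\sum_{k\in\mathcal B}\langle m_k^{j-1},m_k'^{\,j-1}\rangle$. By independence, $\mathbb E_ux_{\mathcal B}=\sum_{k\in\mathcal B}\langle m_k^j,m_k'^{\,j}\rangle$. Therefore
$$\langle S,S'\rangle=\langle m^J,m'^J\rangle+\sum_{j=0}^JM_j,\qquad M_j=\sum_{\mathcal B\text{ of level }j}(x_{\mathcal B}-\mathbb E_ux_{\mathcal B}).$$
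Levels with $s_j=0$ contribute nothing and are omitted. Put $s=\sum_js_j$ and $\lambda_j=s/s_j$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. For a square-integrable variable $x$, it gives
$$\mathbb E_u\exp\big(x-\mathbb E_ux-\tfrac12x^2-\tfrac12\mathbb E_ux^2\big)\le1.$$
Apply this to $x=\lambda_jx_{\mathcal B}$, one block after another, and use $x_{\mathcal B}^2\le(A_{\mathcal B}^4+A_{\mathcal B}'^4)/2$. We obtain
$$\mathbb Ee^{\lambda_j(M_j-V_j-V_j')}\le1,\qquad V_j=\frac{\lambda_j}4\sum_{\mathcal B\text{ of level }j}\big(A_{\mathcal B}^4+\mathbb E[A_{\mathcal B}^4\mid\mathcal F_u]\big).$$
Since $\sum_j\lambda_j^{-1}=1$, Hölder's inequality shows that $V=\frac12|m^J|^2+\sum_jV_j$ satisfies the hypothesis of Lemma 1(a). Finally, $2\mathbb EV_j=s\,s_j$. ∎

Call an adapted sequence $P$ *admissible* if $\|\mathbb E[P_k\mid\mathcal F_{k-r}]\|_4\le K'(1+r)^{-\beta}$ for all $k$ and all $r\ge0$. The sequence may depend on $n$, but $K'$ may not. We identify it with its first $n$ terms. Until the end of Section 4, $\varepsilon$ is any positive sequence with $\varepsilon\to0$ and $n\varepsilon^2\to\infty$.

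**Lemma 2.** *Let $P$ and $Q$ be admissible, with $\limsup_nn^{-1}\sum_{k\le n}\|Q_k\|_4^4\le\delta^4$ for some $\delta>0$. Then*
$$\mathcal D(\sqrt\varepsilon P)=O(n\varepsilon^2),\qquad\limsup_n\frac{\|\mathbb E[Q\mid\sqrt\varepsilon P+W]\|_2^2}{n\varepsilon}\le C\varpi(\delta).$$
*Here $\varpi$ is bounded, $\varpi(0+)=0$, and $C,\varpi$ depend only on $K'$ and $\beta$.*

*Proof.* Take $2^J\le n<2^{J+1}$. For either sequence, $\|A_{\mathcal B}^2\|_2\le C2^{j(1-2\beta)}$, and level $j$ has at most $2n2^{-j}$ blocks. Thus
$$s_j\le C\sqrt n\,2^{-j(2\beta-1/2)},\qquad \varepsilon\,\mathbb E|m^J|^2\le C\varepsilon n^{1-2\beta}=o(n\varepsilon^2).$$
Proposition 1 gives the first claim.

By Cauchy–Schwarz, we also have $s_j(Q)\le2\sqrt n\,2^{j/2}\delta^2$ for large $n$. Hence $\sum_js_j(Q)\le\sqrt n\,\varpi(\delta)$, where
$$\varpi(\delta)=\sum_{j\ge0}\min\{2^{1+j/2}\delta^2,\;C2^{-j(2\beta-1/2)}\}.$$
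Let $t^2=1/\varpi(\delta)$. Since $s_j(P,tQ)\le s_j(P)+t^2s_j(Q)$, Proposition 1 gives $\mathcal D(\sqrt\varepsilon P,t\sqrt\varepsilon Q)\le(C+o(1))n\varepsilon^2$. Now apply Lemma 1(b). ∎

## 4. Linearization of the Conditional Mean

We first find the exact constant in the entropy bound. In fixed dimension such expansions are classical [17], and their relation to conditional means is developed in [12].

**Proposition 2.** *Let $P^{(n)}$ and $P$ be causal admissible sequences in $\mathbb R^d$, with $P_0^{(n)}\to P_0$ in $L^4$. Put $\Gamma(k)=\mathbb EP_kP_0^\top$ and $\mathcal E(P)=\sum_{k\in\mathbb Z}\|\Gamma(k)\|_F^2$. Then $\mathcal E(P)<\infty$ and*
$$\frac{\mathcal D(\sqrt\varepsilon P^{(n)})}{n\varepsilon^2}\longrightarrow\frac14\mathcal E(P).$$

*Proof. Lower bound.* Fix $m$, let $A$ be the block matrix $(\Gamma(k-l)\mathbf 1_{|k-l|\le m})$, and put $f(x)=\frac\varepsilon2x^\top Ax$. The variational formula for relative entropy gives
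$$\mathcal D(\sqrt\varepsilon P^{(n)})\ge\mathbb Ef(\sqrt\varepsilon P^{(n)}+W)+\tfrac12\log\det(I-\varepsilon A)=n\varepsilon^2\Big(\frac14\sum_{|k|\le m}\|\Gamma(k)\|_F^2+o(1)\Big).$$
Letting $m\to\infty$ proves the lower bound. By Lemma 2, it also proves that $\mathcal E(P)<\infty$.

*Upper bound.* Choose finite-valued maps $\psi_L$ whose partitions increase and generate the Borel sets of the state space of $\xi_0$. Cut the integers into consecutive intervals of length $L$, one of which is $\{1,\dots,L\}$. Let $D_k$ be the conditional expectation of $P_k$ given the variables $\psi_L(\xi_i)$ with $i$ in the interval containing $k$.

The sequence $D$ is bounded and centered, and its restrictions to the intervals are i.i.d. By independence of the $\xi_i$, it is adapted, and $\mathbb E[D_k\mid\mathcal F_{k-r}]$ is a conditional expectation of $\mathbb E[P_k\mid\mathcal F_{k-r}]$. So $D$ is admissible with the same constant as $P$. Martingale convergence gives $L^{-1}\sum_{k\le L}\|P_k-D_k\|_4^4\to0$ as $L\to\infty$. Lemmas 1(c) and 2 now yield
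$$\limsup_{L\to\infty}\limsup_{n\to\infty}\frac{\mathcal D(\sqrt\varepsilon P^{(n)})-\mathcal D(\sqrt\varepsilon D)}{n\varepsilon^2}\le0.$$

Fix $L$ and let $\Sigma=\operatorname{Cov}(D_1,\dots,D_L)$. On one interval,
$$\Lambda(x)=1+\tfrac\varepsilon2(x^\top\Sigma x-\operatorname{tr}\Sigma)+O(\varepsilon^{3/2}e^{C|x|}).$$
For $y\ge-1$ we have $(1+y)\log(1+y)\le y+y^2/2+|y|^3/2$. Each interval therefore contributes at most $\frac14\varepsilon^2\|\Sigma\|_F^2+o(\varepsilon^2)$ to $\mathcal D(\sqrt\varepsilon D)$. There are $\lceil n/L\rceil$ intervals. Finally $0\preceq\Sigma\preceq\operatorname{Cov}(P_1,\dots,P_L)$, so $\|\Sigma\|_F^2\le L\,\mathcal E(P)$. ∎

**Proposition 3.** *Let the pairs of scalar sequences $(P^{(n)},Q^{(n)})$ and $(P,Q)$ satisfy the hypotheses of Proposition 2. Put $g(k)=\mathbb EQ_kP_0$. Then $g\in\ell^2$ and*
$$\big\|\mathbb E[Q^{(n)}\mid\sqrt\varepsilon P^{(n)}+W]-\sqrt\varepsilon\,T_n(g)W\big\|_2^2=o(n\varepsilon).$$

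*Proof.* Write $X=\sqrt\varepsilon P^{(n)}+W$ and $\widehat Q=\mathbb E[Q^{(n)}\mid X]$. We have
$$\mathcal E(P,tQ)=\mathcal E(P)+2t^2\|g\|_{\ell^2}^2+t^4\mathcal E(Q).$$
Apply Lemma 1(b) and Proposition 2 for fixed $t$, and then let $t\to0$. This gives
$$\limsup_n\|\widehat Q\|_2^2/(n\varepsilon)\le\|g\|_{\ell^2}^2.$$

Let $g_m=g\mathbf 1_{[-m,m]}$ and $A=T_n(g_m)$. Then
$$\mathbb E\langle\widehat Q,AX\rangle=\mathbb E\langle Q^{(n)},AX\rangle=n\sqrt\varepsilon\,(\|g_m\|^2_{\ell^2}+o(1)),\qquad\mathbb E|AX|^2=n(\|g_m\|_{\ell^2}^2+o(1)).$$
Expanding the square, we get $\limsup_n\|\widehat Q-\sqrt\varepsilon AX\|_2^2/(n\varepsilon)\le\|g-g_m\|_{\ell^2}^2$. Also $\limsup_n\|AX-T_n(g)W\|_2^2/n\le\|g-g_m\|_{\ell^2}^2$. Let $m\to\infty$. ∎

## 5. LAN Property: Proof of Theorem 1

From now on $\varepsilon=\varepsilon_n$. We write $W=W^1$, where $(W^\tau)_{\tau\ge0}$ is an $n$-dimensional Brownian motion independent of the signal.

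### 5.1. Moving the perturbation to the noise

Fix $h$, and let $S_t$ be the signal at $(\sigma_t,H_t)=\theta+t\phi_nh$, $0\le t\le1$. Then $S_t=\sqrt\varepsilon P^t$ and $U_t:=\partial_tS_t=v_n^{-1}\sqrt\varepsilon\,Q^t$, where
$$P^t=\sigma_t\Delta_n^{H_t-H}G^{H_t},\qquad Q^t=\Delta_n^{H_t-H}\big[(h_1+(\sigma_t-\sigma)h_2\ln\Delta_n)G^{H_t}+\sigma_th_2\dot G^{H_t}\big].$$
These sequences are admissible. Since $\ln^2n/v_n\to0$, they converge in $L^4$, uniformly in $t$, to $P=\sigma G^H$ and $Q=h_1G^H+\sigma h_2\dot G^H$. The cross-covariance $g$ of the limits satisfies $g(k)+g(-k)=e_h(k)$. In particular $e_h\in\ell^2$.

Apply Proposition 3 with $2\varepsilon$ in place of $\varepsilon$ and with the noise $\sqrt2\,W^{1/2}$. It applies along every sequence $t=t_n$, so
$$r_t:=\mathbb E[U_t\mid S_t+W^{1/2}]-\frac2{\sqrt n}T_n(g)W^{1/2}\quad\text{satisfies}\quad\sup_t\|r_t\|_2\to0.\tag{5}$$

Let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of the signal and of $W^{1/2}$, with $\Sigma\succeq\frac14I_n$. Put $\widetilde X=S_t+W^{1/2}+\zeta$. For $f\in C_b^2$, Gaussian integration by parts in $W^{1/2}$ gives
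$$\mathbb E\langle T_n(g)W^{1/2},\nabla f(\widetilde X)\rangle=\tfrac14\mathbb E\operatorname{tr}(T_n(e_h)\nabla^2f(\widetilde X)).$$
A second integration by parts, in $\zeta$, then gives
$$\Big|\mathbb E\langle U_t,\nabla f(\widetilde X)\rangle-\frac{\mathbb E\operatorname{tr}(T_n(e_h)\nabla^2f(\widetilde X))}{2\sqrt n}\Big|=\big|\mathbb E[\langle r_t,\Sigma^{-1}\zeta\rangle f(\widetilde X)]\big|\le2\|r_t\|_2\|f(\widetilde X)\|_2.\tag{6}$$

Choose $\Sigma=\frac12I_n+(1-t)n^{-1/2}T_n(e_h)$, which is allowed for large $n$. The left side of (6) is then $|\partial_t\mathbb Ef(\widetilde X)|$. By (5), the laws of $\widetilde X$ at $t=1$ and at $t=0$ are at total variation distance $o(1)$. The first law is $\mathbb P^n_{\theta+\phi_nh}$. The second has density $\mathbb E[R_n(h)\mid X]$ with respect to $\mathbb P_\theta^n$. This proves (i).

Next choose $t=0$ and $\Sigma=\frac12I_n$. By (2), the left side of (6) equals $|\mathbb E[(h^\top\phi_n^\top\nabla\ell_n-h^\top N_n)f(X)]|$. Since $C_b^2$ is dense in $L^2(\mathbb P_\theta^n)$, this proves (ii).

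### 5.2. The criterion and the lower bound

The matrix $n^{-1/2}T_n(e_h)$ has operator norm $o(1)$, and its squared Frobenius norm tends to $2h^\top I(\theta)h$. As in [5], diagonalization, Lyapunov's theorem and a Taylor expansion give
$$N_n\Rightarrow\mathcal N(0,I(\theta)),\qquad\log R_n(h)=h^\top N_n-\tfrac12h^\top I(\theta)h+o_{\mathbb P}(1).\tag{7}$$
Both $R_n=R_n(h)$ and its limit have mean one, so $R_n$ is uniformly integrable.

We use the following fact, which follows by truncating the statistic at a large constant.

(∗) If $|A_n|^p$ is uniformly integrable and $A_n$ differs by $o_{\mathbb P}(1)$ from a function of $X$, then $A_n-\mathbb E[A_n\mid X]\to0$ in $L^p$.

Put $\bar R_n=\mathbb E[R_n\mid X]$. If $\mathbb E\operatorname{Cov}(N_n\mid X)\to0$, then (7) and (∗) give $R_n-\bar R_n\to0$ in $L^1$. By (i), LAN holds with $\Xi_n=\mathbb E[N_n\mid X]$.

Conversely, LAN with information $I(\theta)$ implies that $R_n$ and $\bar R_n$ have the same limit law. Hence
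$$\mathbb E\frac{(\sqrt{R_n}-\sqrt{\bar R_n})^2}{2\sqrt{\bar R_n}}=\mathbb E\sqrt{\bar R_n}-\mathbb E\sqrt{R_n}\to0.$$
It follows that $\log R_n-\log\bar R_n=o_{\mathbb P}(1)$. Then (7) and (∗) give $\mathbb E\operatorname{Cov}(N_n\mid X)\to0$.

Let $\mathcal M$ be the set of even $w\in\ell^2$ for which $N_n(w)-\mathbb E[N_n(w)\mid X]\to0$ in $L^2$. It is a closed subspace. For finitely supported $w$, with $T=T_n(w)$ and $G=G^H$,
$$\frac{X^\top TX-\mathbb EX^\top TX}{2\sqrt n}=N_n(w)+\frac{\gamma_n}{2\sqrt n}\big(G^\top TG-\mathbb EG^\top TG\big)+O_{L^2}(\sqrt{\gamma_n}).\tag{8}$$
Under (3) the middle term is $o_{\mathbb P}(1)$, so $\mathcal M$ contains all even sequences in $\ell^2$. This completes (iii).

For (iv), reweight the joint law of $(G,W)$ by $R_n(h)$. By (7) these experiments are LAN, so the local asymptotic minimax theorem [20, Theorem 3.11.5] applies to the statistic $\phi_n^{-1}(\hat\theta_n(X)-\theta)$. That theorem involves only finite sets of values of $h$. By (i), for a bounded loss the risks differ by $o(1)$ from those in our model. Truncating $\mathcal L$ gives the general case. ∎

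**Remark 2.** Le Cam and Yang [14] studied when LAN survives a loss of data. Part (i) places our model in their setting, although the experiment that reveals the signal under the original parametrization need not even be dominated.

## 6. Hermite Processes: Proof of Theorem 2(i)

Assumption A is checked in the Appendix. By Theorem 1, it remains to study $\mathcal M$, which depends only on the law of $G=G^H$. We use the Wick form of (4):
$$G_k=c\int_{k-1}^k:\!\Phi(x)^q\!:dx,$$
where $c>0$ and $\Phi$ is the generalized Gaussian field with covariance $|x-y|^{-a}$. For Wick products, the diagram formula and hypercontractivity, see [13]. Note that $1/2<qa<1$. Put
$$b=(q-1)a,\qquad\rho^{(r)}(k)=\int_0^1\!\int_k^{k+1}|x-y|^{-ra}\,dy\,dx\sim|k|^{-ra}.$$
For $q\ge2$, the condition $H\ge(3q-4)/(4q-4)$ is equivalent to $b\le1/2$. The inequality $b\le1/2$ always holds when $q\le2$.

### 6.1. A variance bound

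A product of the $G_k$ expands in diagrams. Each factor is a vertex with $q$ legs, and an edge between distinct vertices at $x$ and $y$ has weight $|x-y|^{-a}$. Each variable occurs in at most $q$ edges. Finner's inequality [11] therefore bounds the integral of a diagram by the product of the $L^q$ norms of its edge weights. Since $qa<1$, this is at most
$$C\prod_{\text{edges}}(1+|k-l|)^{-a},\tag{9}$$
where $G_k$ and $G_l$ are the factors joined by the edge.

For a product $\Pi$, let $\mu_m(\Pi)\ge0$ be the total weight of the diagrams that leave exactly $2m$ legs unpaired. Extend $\mu_m$ linearly.

**Lemma 3.** *Let $F_0=\sum_i\lambda_i\Pi_i$, where $\sum_i|\lambda_i|\le C$ and each $\Pi_i$ is a product of two or six factors from $G_0,\dots,G_L$, $L\ge1$. Let $F_t$ be its shift by $t$. If $\mu_m(F_0)=0$ for all $m\ge1$ with $2ma\le1$, then, uniformly in $L$ and $N$,*
$$\operatorname{Var}\sum_{t=1}^NF_t\le CN\sum_{s=1}^Ls^{-2a}.$$

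*Proof.* Write $\operatorname{Cov}(F_0,F_t)=\sum_{m\ge1}\Gamma_m(t)$, where $\Gamma_m(t)$ collects the diagrams with $2m$ edges between $F_0$ and $F_t$. By (9) and Cauchy–Schwarz, the lags $|t|\le2L+2$ contribute at most $C\sum_{s\le L}s^{-2a}$ in absolute value. For larger lags, each connecting edge has weight $|t|^{-a}(1+O(L/|t|))$. Thus
$$\Gamma_m(t)=(2m)!\,|t|^{-2ma}\big(\mu_m(F_0)^2+O(L/|t|)\big).$$
The leading terms vanish or are summable, and the errors sum to $O(L^{1-2a})$. ∎

### 6.2. The case $b\le1/2$

For finitely supported even $w$, put $F^w_t=\sum_kw(k)G_tG_{t+|k|}$. Up to a bounded number of terms, $G^\top T_n(w)G=\sum_{t\le n}F^w_t$. Also, $\mu_m(F_0^w)$ is a multiple of $\langle w,\rho^{(q-m)}\rangle$. No condition is needed for $m=q$, because $2qa>1$. Lemma 3 and (8) therefore show that $w\in\mathcal M$ whenever
$$\langle w,\rho^{(r)}\rangle=0,\qquad1\le r\le q-1.$$

An even sequence in $\ell^2$ that is orthogonal to all such $w$ is a linear combination of these $\rho^{(r)}$. They have distinct rates of decay, so only those with $ra>1/2$ can occur. Since $\mathcal M$ is closed,
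$$\mathcal M\supseteq\mathcal M_0:=\{w\in\ell^2\text{ even}:\ w\perp\rho^{(r)}\text{ for }1/(2a)<r\le q-1\}.\tag{10}$$
This holds for every $q$ and $H\in(1/2,3/4)$. If $b\le1/2$, there are no constraints in (10), and Theorem 1(iii) gives LAN.

### 6.3. The case $q=3$, $b>1/2$

Here $1/4<a<1/3$, so Lemma 3 requires only $\mu_1=0$. Choose
$$L=\lceil\gamma_n^{-\lambda}\rceil,\qquad4<\lambda<\frac2{1-2a}.$$
Since $\gamma_n^{-1}\le Cn^{1-3a}$ and $2(1-3a)<1-2a$, we have $L=o(n)$.

Let $F^*_t=L^{-1}\sum_{k=1}^LG_t^3G_{t+k}^3$. By (9), $\mu_1(F_0^*)$ is bounded. It is also bounded away from zero, because of the diagrams that pair eight legs within each cube and leave the ninth free. Thus $\eta_n=\mu_1(F^w_0)/\mu_1(F_0^*)$ is bounded, for any finitely supported even $w$.

Apply Lemma 3 to $F^w-\eta_nF^*$. The last $L$ terms $F_t^w$ have total variance $O(L^{2-2a})$ by (9). We get
$$\operatorname{Var}\Big(G^\top T_n(w)G-\eta_n\sum_{t\le n-L}F^*_t\Big)\le CnL^{1-2a}.\tag{11}$$

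We can estimate $F_t^*$ from the data. Indeed,
$$O_t:=X_t^3-3X_t=\gamma_n^{3/2}G_t^3+\zeta_t,$$
where, given $G$, the $\zeta_t$ are independent and centered, with variances at most $C(1+G_t^4)$. Put $\widehat F_t=\gamma_n^{-3}L^{-1}\sum_{k=1}^LO_tO_{t+k}$. The variables $G_t^3$ are centered. By (9) and hypercontractivity, their sum over an interval of length at most $L$ has $L^4$ norm $O(L^{1-a/2})$. Treating the terms quadratic and linear in $\zeta$ separately gives
$$\Big\|\sum_{t\le n-L}(\widehat F_t-F_t^*)\Big\|_2^2\le Cn\big(\gamma_n^{-6}L^{-1}+\gamma_n^{-3}L^{-a}\big).\tag{12}$$

By (11) and (12), the middle term of (8) is approximated by a function of $X$, with mean square error at most
$$C\big(\gamma_n^2L^{1-2a}+\gamma_n^{-4}L^{-1}+\gamma_n^{-1}L^{-a}\big).$$
This tends to zero by the choice of $\lambda$ and because $a>1/4$. So $w\in\mathcal M$, and LAN follows. ∎

## 7. Loss of Information: Proof of Theorem 2(ii)

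In this case
$$a<1/4,\qquad b>1/2,\qquad a+b<1.\tag{13}$$
We will construct a variable that has conditional mean zero given $X$ and is correlated with $N_n(e_1)$. The main task is to bound what the data reveal about $:\!\Phi^{q-1}\!:$.

### 7.1. Decomposition into scales

Write $|x|^{-a}=\sum_{j\in\mathbb Z}r_j(x)$, where
$$r_j(x)=a(a+1)\int_{2^{j-1}}^{2^j}s^{-a-1}(1-|x|/s)_+\,ds=2^{-ja}r_0(2^{-j}x).$$
Each $r_j$ is a continuous nonnegative covariance supported in $[-2^j,2^j]$. We may take $\Phi=\sum_j\Phi_j$, with independent Gaussian processes $\Phi_j$ of covariance $r_j$. Put
$$\Psi_j=\sum_{i>j}\Phi_i,\qquad\mathcal G_j=\sigma(\Phi_i:i>j),\qquad d_j(x)=\,:\!\Psi_{j-1}(x)^{q-1}\!:-:\!\Psi_j(x)^{q-1}\!:.$$
Then $\operatorname{Var}\Psi_j(x)=C2^{-ja}$ and $\mathbb E[d_j(x)\mid\mathcal G_j]=0$. After integration against a bounded function of compact support,
$$:\!\Phi^{q-1}\!:\;=\;:\!\Psi_j^{q-1}\!:+\sum_{i\le j}d_i\quad\text{in every }L^p.\tag{14}$$

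Let $X^\tau=S+W^\tau$. For a function $F$ of the fields and $\tau\in[1/16,1/2]$, define
$$\|F\|_{j,\tau}=\|\mathbb E[F\mid X^\tau,\mathcal G_j]\|_{1/\tau},\qquad u_j(\tau)=\sum_{i\le j}\sup_x\|d_i(x)\|_{j,\tau}.$$
Thus $\tau$ sets both the noise level and the exponent. The seminorm $\|F\|_{j,\tau}$ is nonincreasing in $j$ and in $\tau$. For vectors, put $|U|_{j,\tau}^2=\sum_k\|U_k\|^2_{j,\tau}$. We need two rules.

*Multiplication.* Let $P$ be a $\mathcal G_i$-measurable Gaussian polynomial of degree at most $2q$, with $i\le j$. Conditioning on $(X^\tau,\mathcal G_i)$, Hölder's inequality and hypercontractivity give
$$\|PF\|_{j,\tau}\le\delta^{-q}\|P\|_2\|F\|_{i,\tau-\delta}.\tag{15}$$

*Integration by parts.* The derivative of $S$ when $\Phi_m$ is shifted in the direction $r_m(x-\cdot)$ is the vector
$$D^m(x)_k=qc\sqrt{\gamma_n}\int_{k-1}^kr_m(x-y):\!\Phi(y)^{q-1}\!:dy.$$
Let $P$ be a polynomial in $\Phi_m(x_l)$ and $\Psi_m(x_l)$, $l=1,2$. Let $\partial_l$ be the derivative in $\Phi_m(x_l)$, and put
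$$P_l=\int_0^1\mathbb E'\big[(\partial_lP)(t\Phi_m+\sqrt{1-t^2}\,\Phi_m',\Psi_m)\big]dt,$$
where $\mathbb E'$ averages over an independent copy $\Phi_m'$. Then $P_l$ is $\mathcal G_{m-1}$-measurable and $\|P_l\|_2\le\|\partial_lP\|_2$. With $U=\sum_lP_lD^m(x_l)$, the Gaussian covariance identity [16, Section 2.9] reads
$$\mathbb E\big[(P-\mathbb E[P\mid\mathcal G_m])f(X^\tau)\mid\mathcal G_m\big]=\mathbb E\big[\langle U,\nabla f(X^\tau)\rangle\mid\mathcal G_m\big].\tag{16}$$
Let $j\ge m$ and condition (16) on $\mathcal G_j$. We may then replace $U$ by $\mathbb E[U\mid X^{\tau-\delta},\mathcal G_j]$ and integrate by parts in $W^\tau-W^{\tau-\delta}$. Minkowski's inequality gives
$$\|P-\mathbb E[P\mid\mathcal G_m]\|_{j,\tau}\le C\delta^{-1/2}|U|_{j,\tau-\delta}.\tag{17}$$

Use (14) with $j=m-1$ to split $D^m=\bar D^m+\widetilde D^m$, where $\bar D^m$ contains $:\!\Psi_{m-1}^{q-1}\!:$. With $\omega_m=2^{-ma}\min(2^m,2^{m/2})$, the sequence $\big(\int_{k-1}^kr_m(x-y)dy\big)_k$ has $\ell^2$ norm at most $C\omega_m$. Hence
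$$|\bar D^m(x)|_{m-1,\tau}\le C\sqrt\varepsilon\,\omega_m2^{-mb/2},\qquad|\widetilde D^m(x)|_{m-1,\tau}\le C\sqrt\varepsilon\,\omega_m\,u_{m-1}(\tau).\tag{18}$$

### 7.2. Induction over the scales

Put $t_j=\sqrt\varepsilon\,2^{-ja/2}$ and $\chi_j=\sqrt\varepsilon\,2^{j(1/4-a/2)}$.

**Lemma 4.** *Under (13), there is $\kappa\in(0,1)$ with the following property. If $J$ is the largest integer with $\chi_J\le\kappa$, then $u_J(1/4)\le Ct_J$ for all large $n$.*

*Proof. Step 1: scales below one.* Applying (17) to $P=\,:\!\Psi_{i-1}(x)^{q-1}\!:$ gives
$$\|d_i(x)\|_{j,\tau}\le C\delta^{-1/2}|P_1D^i(x)|_{j,\tau-\delta},\qquad\|P_1\|_2\le C2^{-i(b-a)/2}.\tag{19}$$
For $i\le0$, the vector $D^i(x)$ has at most three nonzero coordinates. Their variances are integrals of $|y-z|^{-b}$ over a square of side at most $2^{i+1}$, so their $L^{16}$ norms are at most $C\sqrt\varepsilon\,2^{i(1-a-b/2)}$. By (15) and (19), $\|d_i(x)\|_{j,1/8}\le C\sqrt\varepsilon\,2^{i(1-b-a/2)}$. The exponent is positive, so
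$$u_j(\tau)\le C\sqrt\varepsilon\qquad(j\le0,\ \tau\ge1/8).\tag{20}$$

*Step 2: a gain from parity.* For $i\le j$, consider
$$F=2^{i(b-a/2)}P_1:\!\Psi_{i-1}(y)^{q-1}\!:,$$
with $P_1$ from (19). This is an *odd* polynomial of degree $2q-3$, with bounded coefficients, in the values of $2^{ia/2}\Phi_i$ and $2^{ia/2}\Psi_i$ at $x$ and $y$. These variables have bounded variances. For $m\ge i$, it follows that $\mathbb E[F\mid\mathcal G_m]$ is an odd polynomial with bounded coefficients in $2^{ia/2}\Psi_m(x)$ and $2^{ia/2}\Psi_m(y)$. It has no constant term, so $\|\mathbb E[F\mid\mathcal G_j]\|_{16}\le C2^{(i-j)a/2}$.

Now write
$$F=\mathbb E[F\mid\mathcal G_j]+\sum_{m=i}^j\big(\mathbb E[F\mid\mathcal G_{m-1}]-\mathbb E[F\mid\mathcal G_m]\big).$$
The partial derivatives of $\mathbb E[F\mid\mathcal G_{m-1}]$ have $L^2$ norm at most $C2^{ia/2}$. Applying (17) and (15) to each difference gives
$$\|F\|_{j,\tau}\le C\delta^{-q-1/2}\,2^{ia/2}\Big(2^{-ja/2}+\sum_{m\le j}\sup_x|D^m(x)|_{m-1,\tau-2\delta}\Big).\tag{21}$$

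*Step 3: the recursion.* Split $D^i=\bar D^i+\widetilde D^i$ in (19). The first part satisfies
$$|P_1\bar D^i(x)|_{j,\tau}\le C\sqrt\varepsilon\,\omega_i2^{-i(b-a/2)}\sup_y\|F\|_{j,\tau}.$$
We insert (21) and sum over $i$. The series $\sum_{i\in\mathbb Z}\omega_i2^{-i(b-a)}$ converges because $1/2<b<1$. For the second part we use (15) and (18). After renaming $3\delta$ as $\delta$, we obtain
$$u_j(\tau)\le C\delta^{-q-1}\Big(t_j+\sum_{m\le j}\big[\varepsilon\omega_m(2^{-mb/2}+u_{m-1})+\sqrt\varepsilon\,\omega_m2^{-m(b-a)/2}u_{m-1}\big]\Big).$$
Here $u_{m-1}=u_{m-1}(\tau-\delta)$, and we require $\tau-\delta\ge1/8$.

Let $1\le j\le J$. By (20), the terms with $m\le0$ sum to at most $C\varepsilon=C\chi_0t_0$. For $1\le m\le J$, the condition $b>1/2$ gives
$$\varepsilon\omega_m=\chi_m^2\le\chi_m,\qquad\sqrt\varepsilon\,\omega_m2^{-m(b-a)/2}\le\chi_m,\qquad\varepsilon\omega_m2^{-mb/2}\le\chi_mt_m.$$
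Put $\lambda=\frac12(\frac14-a)$. It is positive because $q\ge4$. Then $\chi_mt_m=\varepsilon2^{2\lambda m}$ grows geometrically, so $\sum_{m=0}^j\chi_mt_m\le Ct_j$. Therefore
$$u_j(\tau)\le C\delta^{-q-1}\Big(t_j+\sum_{m=1}^j\chi_m\,u_{m-1}(\tau-\delta)\Big).\tag{22}$$

*Step 4: closing the induction.* Let $\tau_j=\frac18(1+2^{-\lambda(J-j)/(q+1)})$. We claim that, for a suitable constant $K_0$,
$$u_j(\tau_j)\le K_02^{\lambda(J-j)}t_j,\qquad0\le j\le J.$$
The case $j=0$ follows from (20). For the induction step, take $\tau=\tau_j$ and $\delta=\tau_j-\tau_{j-1}$ in (22). We have $u_{m-1}(\tau_{j-1})\le u_{m-1}(\tau_{m-1})$ and $\chi_mt_m\le\kappa\,t_j2^{-2\lambda(J-m)}$. Hence
$$u_j(\tau_j)\le C_1(1+\kappa K_0)\,2^{\lambda(J-j)}t_j,$$
where $C_1$ does not depend on $\kappa$ or $K_0$. Choose $K_0\ge2C_1$ large enough for the case $j=0$, and then $\kappa<\min(1,1/K_0)$. This proves the claim. The lemma is the case $j=J$. ∎

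### 7.3. Final proof of Theorem 2(ii)

Put $L=2^{J+1}$ and $z_n=\sqrt n\,L^{1/2-a}$. By the choice of $J$, we have $\varepsilon L^{1/2-a}\asymp1$ and $t_J\asymp L^{-1/4}\ge L^{-b/2}$. Since $\varepsilon^{-1}\le n^{1-a-b}$ and $b>1/2$, we also have $L\to\infty$ and $L=o(n)$. Define
$$M=\int_0^n:\!\Phi_{J+1}(x)^2\!:dx,\qquad U=\int_0^n\Phi_{J+1}(x)D^{J+1}(x)\,dx,$$
$$\widehat U=\mathbb E[U\mid X^{1/2}],\qquad\widetilde M=2\langle\widehat U,W^1-W^{1/2}\rangle.$$
Identity (16) also holds at noise level $1$. It gives $\mathbb E[Mf(X)]=\mathbb E\langle U,\nabla f(X)\rangle=\mathbb E[\widetilde Mf(X)]$, so that
$$\mathbb E[\widetilde M-M\mid X]=0.\tag{23}$$

We have $\mathbb EM^2\le2n\int r_{J+1}^2\le Cz_n^2$. By (14), (15) and Lemma 4,
$$\|\widehat U_k\|_2\le\|U_k\|_{J,1/2}\le CL^{-a/2}\sqrt\varepsilon\,L^{1-a}\big(L^{-b/2}+u_J(1/4)\big)\le C\varepsilon L^{1-2a}.$$
Thus $\|\widehat U\|_2\le Cz_n$ and $\|\widetilde M-M\|_2\le Cz_n$.

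Let $w$ be even and finitely supported, and let $T=T_n(w)$. By independence, $\mathbb E[MN_n(w)]=0$. Integrating out $W^1-W^{1/2}$ and using $W^{1/2}=X^{1/2}-S$ gives
$$\sqrt n\,\mathbb E[\widetilde MN_n(w)]=\mathbb E\langle\widehat U,TW^{1/2}\rangle=\mathbb E\langle U,TS\rangle-\mathbb E\langle\widehat U,TS\rangle.$$
The last term is $O(z_n\sqrt{n\varepsilon})$. For the other term, Wick's formula gives
$$\mathbb EU_kS_l=q\,q!\,c^2\gamma_n\int_{k-1}^k\!\int_{l-1}^l|y-z|^{-b}\int_0^nr_{J+1}(x-y)\,r_{J+1}(x-z)\,dx\,dz\,dy.$$
The inner integral is always $O(L^{1-2a})$. For bounded $|k-l|$ it equals $L^{1-2a}(\int r_0^2+o(1))$, except for $O(L)=o(n)$ indices near the endpoints. So, for a constant $c_1>0$,
$$\mathbb E[(\widetilde M-M)N_n(w)]=\sqrt n\,\varepsilon L^{1-2a}\big(c_1\langle w,\rho^{(q-1)}\rangle+o(1)\big).$$

The prefactor is of order $z_n$. By (23) and Cauchy–Schwarz,
$$\liminf_n\|N_n(w)-\mathbb E[N_n(w)\mid X]\|_2\ge c_2|\langle w,\rho^{(q-1)}\rangle|,$$
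where $c_2>0$ does not depend on $w$. Since $\rho^{(q-1)}\in\ell^2$, this extends by continuity to $w=e_1$. Both $e_1$ and $\rho^{(q-1)}$ are positive sequences. Theorem 1(ii) and (iii) now give the strict loss of information and the failure of LAN with information $I(\theta)$.

Finally, let $h\ne0$, and let $w$ be the projection of $e_h$ onto the space $\mathcal M_0$ in (10). The sequence $e_h$ is nonzero and is $O(|k|^{-qa}\log|k|)$. It is therefore not a combination of the $\rho^{(r)}$ with $r<q$, so $w\ne0$. Since $w\in\mathcal M$,
$$\mathbb E\big[\mathbb E[N_n(e_h)\mid X]\,N_n(w)\big]\to\tfrac12\|w\|_{\ell^2}^2.$$
Cauchy–Schwarz and Theorem 1(ii) give $\liminf_nh^\top\phi_n^\top\mathcal I_n\phi_nh\ge\frac12\|w\|^2_{\ell^2}>0$. These matrices are bounded, so the claim about their smallest eigenvalue follows. ∎

## Appendix A. Assumption A in the Examples

**Hermite processes.** Let $\xi_k$ be the path of increments of $\widetilde B$ on $[k-1,k]$. Then $G^H$ is causal. The constant $c(H,q)$ is smooth in $H$. Let $f^H_k$ be the kernel of $G_k^H/c(H,q)$ in (4). For complex $H$ we have $|f_k^H|\le f_k^{\operatorname{Re}H}$, so $H\mapsto f_k^H\in L^2(\mathbb R^q)$ is holomorphic on $1/2<\operatorname{Re}H<1$.

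Conditioning on $\mathcal F_0$ restricts the kernel to $(-\infty,0]^q$. For $r\ge1$, Minkowski's inequality gives
$$\|f_r^H\mathbf 1_{(-\infty,0]^q}\|_{L^2}\le C\int_{r-1}^rs^{\operatorname{Re}H-1}ds\le Cr^{\operatorname{Re}H-1}.$$
Cauchy's estimate, on a small closed disc contained in $1/2<\operatorname{Re}H<3/4$, gives the forecast bound for the derivative with some $\beta>1/4$. Hypercontractivity converts $L^2$ norms to $L^4$ norms. Finally, $I(\theta)$ is nonsingular because $\rho_H(0)=1$, $\dot\rho_H(0)=0$ and $\dot\rho_H(1)\ne0$.

**ARFIMA sequences.** Here $G^H_k=\sum_{j\ge0}c_j\xi_{k-j}$, with $c_j=\Gamma(j+d)/(\Gamma(d)\,j!)$ and $d=H-1/2$. Locally uniformly in $H$,
$$|c_j|+|\dot c_j|\le C(1+j)^{H-3/2}\log(2+j).$$
Together with $\|\sum_jx_j\xi_j\|_4\le C\|x\|_{\ell^2}$, this gives Assumption A. If $\kappa_4$ is the fourth cumulant of $\xi_0$, then
$$\sum_t|\operatorname{Cov}(G_0G_k,G_tG_{t+k})|\le2\|\rho_H\|_{\ell^2}^2+|\kappa_4|\,\|c\|_{\ell^2}^4<\infty,$$
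which gives (3). The matrix $I(\theta)$ is nonsingular because $\rho_H(1)/\rho_H(0)=d/(1-d)$ has nonzero derivative.
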